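# Finite-sample comparison of epidemic time trends on all time scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** Which regions are hit harder by an epidemic than others, and when? Khismatullina and Vogt (2020) address this question by a multiscale test. Its familywise error rate is controlled asymptotically, under restrictions on the trends, the interval lengths and the number of hypotheses. We construct a test that needs none of these restrictions. Given an upper bound on the overdispersion parameter, it is valid in finite samples under conditional second moments alone. If the parameter is estimated, an explicit remainder is added. The test attains the minimax detection boundary up to a universal factor for all interval lengths, and with the exact constant for both small and large daily differences. We also give a necessary and sufficient growth condition for the validity of the original test.

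**Key words:** simultaneous hypothesis testing; multiscale test; count data; heavy tails; e-values.

**JEL classifications:** C12; C14; C23.

## 1 Introduction

Authorities who monitor an epidemic need to know in which regions, and during which periods, infections run higher than elsewhere. There may be thousands of regions, the periods of interest may be as short as a week, and daily counts contain outliers. This paper develops simultaneous inference that remains valid in such circumstances.

Let $X_{it}$ count the new cases in country $i\le n$ on day $t\le T$. Khismatullina and Vogt (2020), henceforth KV, assume that $X_{it}$ has mean $\lambda_i(t/T)$ and variance $\sigma^2\lambda_i(t/T)$. They test $p$ hypotheses of the form "$\lambda_i=\lambda_j$ on the interval $I$". The pair $(i,j)$ ranges over a set $\mathcal S$, and the intervals have between $Th_{\min}$ and $Th_{\max}$ days. Their main result (Theorem A.1 of the 2020 preprint) bounds the familywise error rate (FWER) by $\alpha+o(1)$. It requires Lipschitz trends bounded away from zero and infinity, independent errors with $\theta>4$ moments, and
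$$
\text{(i) } h_{\max}=o(1/\log T),\qquad \text{(ii) } h_{\min}\ge CT^{-b},\qquad \text{(iii) } p=O\big(T^{(\theta/2)(1-b)-(1+\delta)}\big)
$$
for some $b\in(0,1)$ and $\delta>0$. We improve on this theorem in three ways.

First, we construct a test for which (i), (ii), (iii) and all conditions on the trends can be deleted (Theorem A.1). Two conditional moments suffice, and the countries may be dependent. If an upper bound on $\sigma$ is known, the following holds for every $n$ and $T$:

> *With probability at least $1-\alpha$, whenever the test ranks country $i$ above country $j$ on an interval, the intensity of $i$ exceeds that of $j$ on some day of this interval.*

If $\sigma$ is estimated, the FWER in the model of KV is at most $\alpha+O(\log^2(nT)/(nT))$, with all intervals tested. The remainder thus shrinks as countries are added.

Second, the test has optimal power (Theorem A.2). Intensities $x>y$ that persist for $m$ days become detectable when
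$$
m\log\Big(1+\frac{(\sqrt x-\sqrt y)^2}{\sigma^2}\Big)\quad\text{reaches}\quad \log\frac{|\mathcal S|T}{m}. \tag{1.1}
$$

Third, for the unchanged test of KV, we lower $\theta>4$ to $\theta>2$, weaken (i), and replace (iii) by a condition that is necessary and sufficient (Theorem A.3). The necessity part shows that the first result cannot be had without changing the test.

The closest later work is by Khismatullina and Vogt (2022) and Khismatullina and van der Sluis (2025). They allow for covariates and serially correlated errors, which we do not. However, their results are asymptotic, keep $n$ fixed and require more than four moments. For a single series, optimal multiscale testing goes back to Dümbgen and Spokoiny (2001). König et al. (2020) cover exponential families above a polylogarithmic scale. Köhne and Mies (2025) dispense with a minimal scale for sub-Gaussian errors and obtain asymptotic validity and the optimal rate. Hao et al. (2023) and Lindon and Kallus (2024) give finite-sample comparisons of data streams for exponential families and Poisson processes. Moment-dependent thresholds for Gaussian critical values were found for vectors of sample means by Zhang and Wu (2017) and Kock and Preinerstorfer (2023), up to an arbitrarily small power of the sample size.

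Our construction borrows several ideas. Exponential bounds under two moments are due to Delyon (2009) and Catoni (2012); see also Wang and Ramdas (2023). The quadratic we use is Delyon's. Averaging over intervals follows Chan and Walther (2013), and averages of e-values are studied by Vovk and Wang (2021). Delyon's bound involves the conditional variance, which here is an unknown function of time. The main new ingredient is inequality (A.3), which replaces this variance by the observed counts without any exceptional event.

Section 2 describes the model, Section 3 the new test, and Section 4 the test of KV. The theorems are stated and proved in the Appendix, with three lemmas placed in the Supplementary Material.

## 2 Model setting

Let $n,T\ge2$. An interval is a nonempty set of consecutive days. The set $\mathcal S$ consists of unordered pairs of countries, and each country belongs to at least one pair. Our basic condition is the following.

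**(C0)** The variables $X_{it}\ge0$ are square integrable and adapted to a filtration $(\mathcal G_t)$. With $\lambda_{it}=\mathbb E[X_{it}\mid\mathcal G_{t-1}]$,
$$
\operatorname{Var}(X_{it}\mid\mathcal G_{t-1})\le\sigma^2\lambda_{it},\qquad \operatorname{Cov}(X_{it},X_{jt}\mid\mathcal G_{t-1})\ge0\quad\text{for }(i,j)\in\mathcal S .
$$

The intensities may vanish, jump, grow exponentially or depend on past counts, as in branching models of an epidemic. If the sign of the covariances is unknown, the proof of Theorem A.1(a) applies with $2\sigma^2$ in place of $\sigma^2$.

The model of KV is the triangular array
$$
X_{it}=\lambda_{it}+\sigma\sqrt{\lambda_{it}}\,\eta_{it} \tag{2.1}
$$
with deterministic $\lambda_{it}$ and fixed $\sigma>0$, subject to two conditions.

**(C1)** $\lambda_{it}=\lambda_i(t/T)$, where the $\lambda_i$ share a Lipschitz constant and $0<\lambda_{\min}\le\lambda_i\le\lambda_{\max}<\infty$.

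**(C2)** The $\eta_{it}$ are independent with mean 0, variance 1 and $\mathbb E|\eta_{it}|^\theta\le C_\theta$ for some $\theta>2$.

KV require $\theta>4$. Since counts are nonnegative, (2.1) and (C2) imply (C0). The new test uses nonnegativity, whereas Theorem A.3(a) does not.

## 3 The multiscale test

For both orderings of each pair in $\mathcal S$ and for every interval $I$, we test
$$
H_0^{ij}(I):\ \lambda_{it}\le\lambda_{jt}\ \text{ for all } t\in I .
$$
Equality on $I$ is rejected if $H_0^{ij}(I)$ or $H_0^{ji}(I)$ is rejected.

### 3.1 Construction of the test statistics

Let $H(z)=1+\bar z+\bar z^2/3$, where $\bar z$ is the point of $[-3/2,3]$ nearest to $z$. The evidence from a single day is measured by
$$
f_{s,\sigma}(x,y)=H\big(s(x-y)\big)\,e^{-\beta(s,\sigma)(x+y)},\qquad \beta(s,\sigma)=\frac{s^2\sigma^2}{3(1-3s\sigma^2)},
$$
for $0<s\le1/(4\sigma^2)$. For larger $s$ we put $f_{s,\sigma}=0$. These factors are bounded, so for large differences we also use
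$$
f_{*,\sigma}(x,y)=\frac12+\frac{(\sqrt x-\sqrt y)_+^2}{8\sigma^2}.
$$
Let $\nu_m$ be the law of $s$ under which $\log(s\sqrt m)$ has density $\frac12(1+|w|)^{-2}$. For an interval $J$, set
$$
e_{ij}(J,\sigma)=\frac12\int\prod_{t\in J}f_{s,\sigma}(X_{it},X_{jt})\,\nu_{|J|}(ds)+\frac12\prod_{t\in J}f_{*,\sigma}(X_{it},X_{jt}).
$$
The test statistic collects the evidence from all subintervals of $I$:
$$
E_{ij}(I,\sigma)=\frac1{2|\mathcal S|T}\sum_{J\subseteq I}\omega_{|J|}\,e_{ij}(J,\sigma),\qquad \omega_m=\int_{m-1}^m\frac{dz}{z\log^2(eT/z)} .
$$
Note that $\sum_{m=1}^T\omega_m=1$ and that $E_{ij}(I,\sigma)$ is nonincreasing in $\sigma$.

### 3.2 Construction of the test

Given $\alpha\in(0,1)$, we
$$
\text{reject }H_0^{ij}(I)\quad\text{if}\quad E_{ij}(I,\bar\sigma)\ge1/\alpha . \tag{3.1}
$$
Here $\bar\sigma$ is a known upper bound on $\sigma$ or the estimator
$$
\bar\sigma^2=(1+\varepsilon)\,\frac{\sum_{i}\sum_{t=2}^T(X_{it}-X_{i,t-1})^2}{\sum_{i}\sum_{t=2}^T(X_{it}+X_{i,t-1})},\qquad\varepsilon\in(0,1]. \tag{3.2}
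$$
If the numerator vanishes, we put $\bar\sigma=\infty$ and reject nothing.

### 3.3 Formal properties of the test

Let $\mathrm{FWER}(\alpha)$ be the probability that some true hypothesis is rejected. Theorem A.1 shows that
$$
\mathrm{FWER}(\alpha)\le\alpha+\mathbb P(\bar\sigma<\sigma),
$$
and bounds the last term for (3.2) without any smoothness assumption. Theorem A.2 shows that (1.1) is the detection boundary. For small differences, no test improves on it to first order, even one that is designed for independent Poisson counts.

### 3.4 Implementation of the test in practice

*Step 1.* Compute $\bar\sigma$ and replace each $\nu_m$ by a fixed distribution on a finite grid. Theorem A.1 holds for any such choice.

*Step 2.* Obtain the $e_{ij}(J,\bar\sigma)$ from cumulative sums of the logarithms of the daily factors.

*Step 3.* Obtain the $E_{ij}(I,\bar\sigma)$ by cumulative summation over the two endpoints, and report the minimal rejected intervals.

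This takes $O(|\mathcal S|T^2)$ operations per grid point and requires no simulation. The test is conservative, and we have not studied its power in small samples.

## 4 Comparison with Gaussian critical values

KV fix intervals $I_1,\dots,I_K$ of $m_k=Th_k$ days. They reject equality of $\lambda_i$ and $\lambda_j$ on $I_k$ if $|\hat\psi_{ijk}|>c_k$, where
$$
\hat\psi_{ijk}=\frac{\sum_{t\in I_k}(X_{it}-X_{jt})}{\hat\sigma\{\sum_{t\in I_k}(X_{it}+X_{jt})\}^{1/2}},\qquad \hat\sigma^2=\frac1n\sum_{i=1}^n\frac{\sum_{t=2}^T(X_{it}-X_{i,t-1})^2}{2\sum_{t=1}^TX_{it}} .
$$
The critical values are $c_k=b_k+q/a_k$, with $a_k=\sqrt{\log(e/h_k)}/\log\log(e^e/h_k)$ and $b_k=\sqrt{2\log(1/h_k)}$. The number $q$ is the $(1-\alpha)$-quantile of $\max a_k(|\phi_{ijk}|-b_k)$ over $(i,j)\in\mathcal S$ and $k\le K$, where
$$
\phi_{ijk}=\frac{\phi_{ik}-\phi_{jk}}{\sqrt2},\qquad\phi_{ik}=m_k^{-1/2}\sum_{t\in I_k}Z_{it},
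$$
and the $Z_{it}$ are independent standard normal variables.

A single count on day $t$ can trigger a rejection once it is of order
$$
d_t=\min\{c_k\sqrt{m_k}+c_k^2:\ t\in I_k\},\qquad\min\emptyset=\infty .
$$
Theorem A.3 shows that such counts are the only obstacle. Under (ii) and a weakened form of (i), and for polynomially many countries, the test is valid throughout the model if and only if
$$
\Lambda_T:=n\sum_{t=1}^Td_t^{-\theta}\to0 . \tag{4.1}
$$
This holds for every family of intervals and every $\mathcal S$. For the usual families, (4.1) reads $nT=o\big((Th_{\min}\log T)^{\theta/2}\big)$, by Corollary A.1.

As an example, let $\theta=8$ and take all pairs and all intervals of between $T^{0.8}$ and $T/\log^2T$ days. Then (iii) forces $n=O(T^{0.1})$, whereas the exact range is $n=o(T^{2.2}\log^4T)$. On the other hand, for the windows of one to four weeks that KV use in practice, the worst-case FWER tends to one as $T\to\infty$, whatever $\theta$ is. Theorem A.1 covers these windows.

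## A Appendix

We write $C$ for constants that may change from line to line.

**Theorem A.1.** *Consider the test (3.1) for arbitrary $n$, $T$ and $\mathcal S$.*

*(a) Under (C0), $\mathrm{FWER}(\alpha)\le\alpha+\mathbb P(\bar\sigma<\sigma)$ for any statistic $\bar\sigma>0$.*

*(b) Let $X_{it}\ge0$ satisfy (2.1) and (C2), and let $\bar\sigma$ be given by (3.2). Put $r=\min(\theta/2,2)$ and $N=\sum_{i,t}\lambda_{it}/(\sigma^2+\max_{i,t}\lambda_{it})$. Then*
$$
\mathrm{FWER}(\alpha)\le\alpha+C\varepsilon^{-2}N^{1-r},
$$
*where $C$ depends only on $\theta$ and $C_\theta$. Moreover, $\bar\sigma/\sigma\to1$ in probability if $\varepsilon\to0$, $N\to\infty$ and $\sum_{i,t\ge2}(\lambda_{it}-\lambda_{i,t-1})^2=o(\sigma^2\sum_{i,t}\lambda_{it})$.*

Under (C1) we have $N\asymp nT$. The choice $\varepsilon=1/\log(nT)$ then makes $\bar\sigma$ consistent and gives the remainder $O(\log^2(nT)\,(nT)^{1-r})$.

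For the power of the test, consider a sequence of problems with fixed $\sigma$ and $\alpha$. The quantities $n$, $T$, $\mathcal S$, a length $m\in\{1,\dots,T\}$ and two levels $x>y\ge0$ may all vary. Put
$$
g=\frac{\sqrt x-\sqrt y}{\sigma},\qquad\mathcal D=m\log(1+g^2),\qquad\ell=\log\frac{|\mathcal S|T}{m}.
$$
We speak of *small differences* if $g\to0$ and $x/y\to1$, and of *large differences* if $g\to\infty$.

**Theorem A.2.** *Let $\ell\to\infty$ and fix $\zeta\in(0,1)$.*

*(a) Assume (C0), $\bar\sigma\to\sigma$ in probability, and $\log(1+|\log(x+y)|)=o(\ell)$. Let $(i,j)\in\mathcal S$ and an interval $I$ of $m$ days satisfy*
$$
\lambda_{it}-\lambda_{jt}\ge x-y,\qquad\lambda_{it}+\lambda_{jt}\le x+y\qquad\text{for all }t\in I. \tag{A.1}
$$
*If $\mathcal D\ge200\,\ell$, then (3.1) rejects $H_0^{ij}(I)$ with probability tending to one. For small or large differences, $\mathcal D\ge(1+\zeta)\ell$ suffices.*

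*(b) Let $\mathcal S$ contain all pairs, and take any procedure with FWER at most $\alpha+o(1)$ under (C0). If $\mathcal D\le\ell/10$, there are $i$, $j$, an interval $I$ of $m$ days and a law satisfying (C0) and (A.1) under which the probability of any rejection is at most $\alpha+o(1)$. The condition $\mathcal D\le(1-\zeta)\ell$ suffices for small differences, and for large differences with $x/y$ bounded and $m$ even. For small differences and $\sigma=1$, only laws of independent Poisson counts are needed.*

The constants 200 and $1/10$ are not optimized, and we do not determine the exact constant between the two regimes.

**Theorem A.3.** *Consider the test of KV. Let $\theta>2$ and $\log n=O(\log T)$.*

*(a) Assume (2.1), (C1), (C2), (ii), $h_{\max}\log n\to0$ and $\Lambda_T\to0$. Then $\mathrm{FWER}(\alpha)\le\alpha+o(1)$, with equality if all hypotheses are true.*

*(b) If (ii) holds and $\Lambda_T\not\to0$, there is an array of counts satisfying (2.1), (C1) and (C2) with $\limsup\mathrm{FWER}(\alpha)>\alpha$.*

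*(c) If $\Lambda_T\to\infty$, there is such an array with $\mathrm{FWER}(\alpha)\to1$, whether or not (ii) holds.*

Part (a) contains the theorem of KV. Indeed, $n\le2p$ and the $c_k$ are bounded away from zero. Hence (i)–(iii) give $\log n=O(\log T)$, $h_{\max}\log n\to0$ and $\Lambda_T\le CnT(Th_{\min})^{-\theta/2}=O(T^{-\delta})$. We do not know whether $h_{\max}\to0$ would suffice when $n\to\infty$.

**Corollary A.1.** *Let $\theta>2$, $\log n=O(\log T)$, $h_{\max}\log n\to0$ and $h_{\min}\le T^{-b'}$ for some $b'>0$. Suppose that the shortest intervals cover a fraction of the days that is bounded away from zero. Then the test of KV has $\mathrm{FWER}(\alpha)\le\alpha+o(1)$ for all arrays satisfying (2.1), (C1) and (C2) if and only if $nT=o\big((Th_{\min}\log T)^{\theta/2}\big)$.*

### Proof of Theorem A.1

The function $H$ is nondecreasing, $\log H$ is Lipschitz, and
$$
e^{z-z^2/6}\le H(z)\le1+z+z^2/3,\qquad|H(z)-1|\le2|z|. \tag{A.2}
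$$
Only the first inequality needs comment. The function $\log(1+z+z^2/3)-z+z^2/6$ vanishes at 0 and has derivative $z^3/\{9(1+z+z^2/3)\}$, so it is nonnegative. Moreover, $\bar z-\bar z^2/6\ge z-z^2/6$.

*Step 1.* Let $X,Y\ge0$ satisfy $\mathbb EX\le\mathbb EY$, $\operatorname{Var}X\le\sigma^2\mathbb EX$, $\operatorname{Var}Y\le\sigma^2\mathbb EY$ and $\operatorname{Cov}(X,Y)\ge0$. We claim that
$$
\mathbb Ef_{s,\sigma}(X,Y)\le1,\qquad\mathbb Ef_{*,\sigma}(X,Y)\le1. \tag{A.3}
$$
We may assume that $s\sigma^2\le1/4$ and $\mu=\mathbb E(X+Y)>0$. Let $D$ and $W$ be the centred versions of $X-Y$ and $X+Y$, and let $v=\sigma^2\mu$. Then $X-Y\le D$, $\mathbb ED^2\le v$ and $\mathbb ED^2+\mathbb EW^2\le2v$. In particular, $\mathbb E|DW|\le v$.

Write $\beta=\beta(s,\sigma)$, $V=\beta(X+Y)$, $z=\beta\mu$ and $\kappa=(1-e^{-z})/z\ge e^{-z}$. Since $V\ge0$, Taylor's formula gives
$$
|e^{-V}-e^{-z}|=\beta|W|\int_0^1e^{-wz-(1-w)V}dw\le\kappa\beta|W|,
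$$
$$
e^{-V}-e^{-z}+e^{-z}\beta W=\beta^2W^2\int_0^1we^{-wz-(1-w)V}dw\le\frac\kappa2\beta^2W^2 .
$$
In the last step, $\int_0^1we^{-wz}dw\le\kappa/2$ because $w$ increases and $e^{-wz}$ decreases. By (A.2),
$$
\begin{aligned}
\mathbb Ef_{s,\sigma}(X,Y)&\le e^{-z}\,\mathbb EH(sD)+\mathbb E[e^{-V}-e^{-z}]+\mathbb E\big[(H(sD)-1)(e^{-V}-e^{-z})\big]\\
&\le e^{-z}+\kappa\mu\sigma^2\big(s^2/3+\beta^2+2s\beta\big).
\end{aligned}
$$
Now $\sigma^2s^2/3=\beta(1-3s\sigma^2)$ and $\beta\le s$. The right-hand side is therefore at most $e^{-z}+\kappa\mu\beta=1$.

For the second claim, observe that
$$
\mathbb E\big(\sqrt X-\sqrt{\mathbb EX}\big)^2\le\sigma^2, \tag{A.4}
$$
since $|\sqrt X-\sqrt{\mathbb EX}|\le|X-\mathbb EX|/\sqrt{\mathbb EX}$ when $\mathbb EX>0$. The same holds for $Y$. As $\mathbb EX\le\mathbb EY$, we get $\mathbb E(\sqrt X-\sqrt Y)_+^2\le4\sigma^2$, which completes the proof of (A.3).

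*Step 2.* Define $\tilde e_{ij}(J)$ like $e_{ij}(J,\sigma)$, but replace the factors of day $t$ by 1 whenever $\lambda_{it}>\lambda_{jt}$. This event belongs to $\mathcal G_{t-1}$. Applying (A.3) conditionally, one day at a time, gives $\mathbb E\tilde e_{ij}(J)\le1$. Let
$$
\tilde E=\frac1{2|\mathcal S|T}\sum_{(i,j)}\sum_J\omega_{|J|}\tilde e_{ij}(J),
$$
where the sums run over the $2|\mathcal S|$ ordered pairs and all intervals. There are at most $T$ intervals of each length, so $\mathbb E\tilde E\le1$. If $\bar\sigma\ge\sigma$ and a true $H_0^{ij}(I)$ is rejected, then
$$
1/\alpha\le E_{ij}(I,\bar\sigma)\le E_{ij}(I,\sigma)\le\tilde E .
$$
Markov's inequality proves (a).

*Step 3.* For (b), we may assume $N\ge1$. Let $u_{it}=X_{it}-\lambda_{it}$ and $\lambda^*=\max\lambda_{it}$, and let $\nabla$ denote differencing in $t$. With sums over $i$ and $t\ge2$, put
$$
\Gamma=\sum(\lambda_{it}+\lambda_{i,t-1}),\quad R=\sum(\nabla\lambda_{it})^2,\quad U_1=\sum\nabla\lambda_{it}\nabla u_{it},\quad U_2=\sum(\nabla u_{it})^2 .
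$$
Then $\Gamma\ge N(\sigma^2+\lambda^*)$, and the numerator in (3.2) equals $R+2U_1+U_2$. The denominator $U_3$ has mean $\Gamma$ and variance at most $4\sigma^2\Gamma$. Moreover,
$$
\mathbb EU_1^2\le4\sigma^2\lambda^*R,\qquad\mathbb E|U_2-\sigma^2\Gamma|^r\le C\sigma^{2r}\sum_{i,t\ge1}\lambda_{it}^r\le C(\sigma^2\Gamma)^rN^{1-r}. \tag{A.5}
$$
For the second bound, treat even and odd $t$ separately and use the inequality $\mathbb E|\sum\xi_l|^r\le2\sum\mathbb E|\xi_l|^r$ for independent centred $\xi_l$ and $1\le r\le2$ (von Bahr and Esseen, 1965).

Since $(1+\varepsilon)(1-\varepsilon/4)\ge1+\varepsilon/8$, the event $\bar\sigma<\sigma$ implies one of
$$
U_2<(1-\varepsilon/8)\sigma^2\Gamma,\qquad R+2U_1<-\varepsilon\sigma^2\Gamma/8,\qquad U_3>(1+\varepsilon/8)\Gamma .
$$
Their probabilities are at most
$$
C\varepsilon^{-r}N^{1-r},\qquad\frac{16\sigma^2\lambda^*R}{(R+\varepsilon\sigma^2\Gamma/8)^2}\le\frac{32}{\varepsilon N},\qquad\frac{C}{\varepsilon^2N}.
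$$
This gives the bound in (b). The same moment estimates give consistency when $R=o(\sigma^2\Gamma)$. ∎

### Proof of Theorem A.2

*Step 1.* Fix $\tau\in(0,1/10]$. By monotonicity in $\sigma$, it suffices to prove (a) with $\bar\sigma$ replaced by $\sigma_1=\sigma\sqrt{1+\tau}$.

Let $\mathcal J$ consist of the intervals obtained by removing at most $\tau m$ days from each end of $I$. Then $|\mathcal J|=(\lfloor\tau m\rfloor+1)^2\ge\tau^2m^2$. Also $\omega_{|J|}\ge1/\{2m(\ell+3)^2\}$ for $J\in\mathcal J$. The total weight of $\mathcal J$ in $E_{ij}(I,\sigma_1)$ is therefore at least $e^{-(1+o(1))\ell}$.

Passing to subsequences, we may treat the cases $\log(1+g^2)\ge10$ and $\log(1+g^2)\le10$ separately.

*Step 2.* Let $\log(1+g^2)\ge10$. By (A.1), $\lambda_{jt}\le y$, and concavity of the square root gives $\sqrt{\lambda_{it}}-\sqrt{\lambda_{jt}}\ge\sigma g$. By (A.4),
$$
(\sqrt{X_{it}}-\sqrt{X_{jt}})/\sigma\ge g-U_t\qquad\text{with}\qquad\mathbb E[U_t^2\mid\mathcal G_{t-1}]\le4 .
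$$
The map $z\mapsto\log(1/2+z_+^2/8)$ is nondecreasing and $1/2$-Lipschitz, so
$$
\log f_{*,\sigma_1}(X_{it},X_{jt})\ge\log(1+g^2)-3-|U_t|/2 .
$$
Orthogonality of martingale differences gives $\sum_{t\in I}|U_t|\le2m+O_p(\sqrt m)$. Hence
$$
\log E_{ij}(I,\sigma_1)\ge(1-2\tau)\mathcal D-4m-O_p(\sqrt m)-(1+o(1))\ell .
$$
Since $m\le\mathcal D/10$, this diverges if $\mathcal D\ge200\,\ell$. For large differences, $m=o(\mathcal D)$, and it diverges if $\mathcal D\ge(1+\zeta)\ell$ and $\tau$ is small.

*Step 3.* Let $\log(1+g^2)\le10$. Put $\delta=x-y$, $\mu=x+y$, $v=\sigma^2\mu$ and $u=\delta^2/(v+\delta^2)$. We have $g^2\le\delta^2/v\le2g^2$, so that $mu\ge mg^2/(1+g^2)\ge\mathcal D/11$. For small differences, $mu\sim2\mathcal D$.

Let $s_0=\rho\delta/(v+\delta^2)$, where $\rho=1$ for small differences and $\rho=1/10$ otherwise. Since $s_0\sigma^2\le\rho\delta/\mu$, every $s\in[s_0,(1+\tau)s_0]$ eventually satisfies $s\sigma_1^2\le1/4$.

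Let $D_t$ and $W_t$ be the conditionally centred difference and sum of $X_{it}$ and $X_{jt}$. For such $s$ and $t\in I$, (A.1) gives
$$
\log f_{s,\sigma_1}(X_{it},X_{jt})\ge\xi_t(s):=\log H\big(s(\delta+D_t)\big)-\beta(s,\sigma_1)(\mu+W_t).
$$
The conditional variance of $\xi_t(s)$ is at most $Cs^2v\le Cu$. By (A.2), its conditional mean is at least
$$
s\delta-\frac{s^2(\delta^2+v)}6-\beta(s,\sigma_1)\mu\ge\chi u,\qquad\chi=\rho-\frac{(1+\tau)^2\rho^2}{6}-\frac{(1+\tau)^3\rho^2}{3\{1-3(1+\tau)^2s_0\sigma^2\}} .
$$
Next, $s_0^2m\asymp mu/\mu$. By the condition on $x+y$, the $\nu_{|J|}$-mass of $[s_0,(1+\tau)s_0]$ is thus at least $e^{-o(mu)-o(\ell)}$, uniformly over $J\in\mathcal J$.

Restrict $E_{ij}(I,\sigma_1)$ to these $(J,s)$ and apply Jensen's inequality to the normalized weights. The martingale part of each $\sum_{t\in J}\xi_t(s)$ has $L^2$-norm $O(\sqrt{mu})$, and hence so has their average. We obtain
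$$
\log E_{ij}(I,\sigma_1)\ge\{(1-2\tau)\chi-o_p(1)\}\,mu-(1+o(1))\ell .
$$
For $\rho=1/10$ we have $(1-2\tau)\chi\ge0.07$, and $0.07\cdot200/11>1$. For small differences, $s_0\sigma^2\to0$, so $(1-2\tau)\chi$ is eventually as close to $1/2$ as we wish if $\tau$ is small. In both cases the lower bound diverges, which proves (a).

*Step 4.* For (b), divide the data by $\sigma^2$ to reduce to $\sigma=1$. We use a truncated second moment argument. Take $\lfloor T/m\rfloor$ disjoint windows of $m$ days, indexed by $k$. Let $P_0$ be a law with independent observations under which all countries have the same intensity on each day. The alternative $P_{ijk}$, for $i\ne j$, has density $F^+_{ik}F^-_{jk}$ with respect to $P_0$. Here $F^\pm_{ik}$ is a likelihood ratio that depends only on country $i$ in window $k$. There are $M=n(n-1)\lfloor T/m\rfloor\ge e^\ell$ alternatives.

Let $z=(1-\zeta')\ell/2$ for some fixed $\zeta'>0$, and put $\tilde F^\pm_{ik}=F^\pm_{ik}\mathbf 1(F^\pm_{ik}\le e^z)$. Suppose that
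$$
\mathbb E_0\tilde F^\pm_{ik}\to1\quad\text{uniformly in }i,k. \tag{A.6}
$$
Two products $\tilde F^+_{ik}\tilde F^-_{jk}$ are independent unless they share the window and a country. Their covariance is at most $e^z$ if they share one country, and at most $e^{2z}$ if they share both. Since $n\le\sqrt{2M}$, the average of the products has variance at most
$$
(4ne^z+2e^{2z})/M\to0 .
$$
So this average tends to 1 in $L^1(P_0)$. The untruncated average is at least as large and has mean 1, and therefore also tends to 1 in $L^1(P_0)$. Every rejection is false under $P_0$. It follows that the probability of a rejection, averaged over the $P_{ijk}$, is at most $\alpha+o(1)$.

*Step 5.* It remains to choose laws that satisfy (A.6) and give country $i$ mean $x$ and country $j$ mean $y$ in the window. For $a>0$ and $w\ne a$, let $R_{a,w}$ put mass $\{1+(w-a)^2/a\}^{-1}$ at $w$ and the remaining mass at $a-a/(w-a)$. Its mean and variance both equal $a$.

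If $\mathcal D\le\ell/10$, let all observations have law $R_{x,y}$ under $P_0$. Under $P_{ijk}$, country $j$ equals $y$ throughout the window and nothing else changes. Then $F^+=1$ and $\log F^-\le m\log(1+4g^2)\le4\mathcal D\le0.4\,\ell$.

For small differences, let $P_0$ be Poisson with mean $(x+y)/2$. Under $P_{ijk}$, change the two Poisson means in the window to $x$ and $y$. Under the alternative, $\log F^\pm$ has mean $(1+o(1))\mathcal D/2$ and variance $O(\mathcal D)$. Chebyshev's inequality gives (A.6) with $\zeta'=\zeta/2$.

For large differences, let $P_0$ use $R_{y,x}$ in the first half of each window and $R_{x,y}$ on all other days. These laws live on $[0,\infty)$, because $x-y\ge g^2\ge1$ eventually. Under $P_{ijk}$, country $i$ equals $x$ in the first half and country $j$ equals $y$ in the second half. Then
$$
\log F^\pm\le\frac m2\log(1+4g^2x/y)=(1+o(1))\frac{\mathcal D}2,
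$$
and (A.6) holds with $\zeta'=\zeta/2$. ∎

### Proof of Theorem A.3

Write $L=\log T$, and let $\gamma>0$ denote small constants. There are at most $n^2T^2$ hypotheses, so $\log p=O(L)$. The constant $a_k$ decreases in $h_k$ and lies in $[1,\sqrt{1+L}]$. Also $q\le C\sqrt L\max_ka_k$.

For any array $(U_{ik})$, put $U_{ijk}=(U_{ik}-U_{jk})/\sqrt2$ and $\Delta(U)=\max_{(i,j)\in\mathcal S,k}(|U_{ijk}|-c_k)$. The Gaussian maximum has no atoms, and hence
$$
\mathbb P(\Delta(\phi)>0)=\alpha,\qquad c_0\le c_k\le CL, \tag{A.7}
$$
where $c_0>0$ is the $(1-\alpha/2)$-quantile of the standard normal law.

We use the following special case of Proposition 2.1 in Chernozhukov et al. (2017), obtained by taking their moment parameter equal to $2\sqrt T\varrho$.

**Proposition A.1.** *Let $\xi_1,\dots,\xi_T$ be independent centred vectors in $\mathbb R^p$ with entries bounded by $\varrho$. Suppose that each coordinate of $\sum_t\xi_t$ has variance in $[1/2,2]$. Then $\sum_t\xi_t$ and a centred Gaussian vector with the same covariance give any rectangle probabilities that differ by at most $C\{\varrho^2\log^7(pT)\}^{1/6}$.*

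We group the intervals into blocks. For integers $l,v\ge0$, the block $B=(l,v)$ of level $l$ consists of those $k$ for which $2^l\le m_k<2^{l+1}$ and $I_k$ starts in $(v2^l,(v+1)2^l]$. Empty blocks are discarded. Put $m_B=2^l$ and $c_B=\min_{k\in B}c_k$. The intervals of $B$ lie in the set $J_B$ of days in $(v2^l,(v+3)2^l]$. There are $O(T)$ blocks, and each day lies in $O(L)$ of the sets $J_B$.

For $k\in B$ and $t\in I_k$, let $w_{ikt}=(\lambda_{it}/\sum_{s\in I_k}\lambda_{is})^{1/2}\le Cm_k^{-1/2}$ and $\tau_B=\sqrt{m_B}/L^4$. Define
$$
Y_{ik}=\sum_{t\in I_k}w_{ikt}\eta_{it},\qquad\tilde Y_{ik}=\sum_{t\in I_k}w_{ikt}\eta_{it}\mathbf 1(|\eta_{it}|\le\tau_B),\qquad G_{ik}=\sum_{t\in I_k}w_{ikt}Z_{it},
$$
and $M_{iB}=\max_{k\in B}|\tilde Y_{ik}|$. Steps 1–4 prove (a), and Steps 5 and 6 prove (c) and (b).

*Step 1.* We show that $\mathbb P(\Delta(G)>0)\to\alpha$. For a level $l$, let $h_{(l)}=2^l/T$ and $\ell_l=\log(n/h_{(l)})$. Let $W_l$ be the maximum of $2^{-l/2}|\sum_{t\in J}Z_{it}|$ over all $i$, all blocks $B$ of level $l$ and all intervals $J\subseteq J_B$. The Gaussian maximal inequality for partial sums gives $\mathbb P(W_l>z)\le4e^{\ell_l-z^2/24}$. Hence $\mathbb EW_l\le C\sqrt{\ell_l}$, and with probability $1-O(h_{\max})$ we have $W_l\le\sqrt{48\ell_l}$ for all $l$.

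By (C1), the supremum and the total variation of $t\mapsto w_{ikt}-m_k^{-1/2}$ on $I_k$ are $O(h_km_k^{-1/2})$. On the above event, summation by parts therefore gives
$$
|G_{ijk}-\phi_{ijk}|\le\delta_l:=Ch_{(l)}\sqrt{\ell_l}\quad\text{at level }l .
$$
If in addition exactly one of $\Delta(G)$ and $\Delta(\phi)$ is positive, then for some $l$ the maximum of $|\phi_{ijk}|-c_k$ over level $l$ lies in $[-\delta_l,\delta_l]$. By Lemma S.1, this has probability at most
$$
C\sum_lh_{(l)}\ell_l\le Ch_{\max}\log(n/h_{\max})\to0 .
$$

*Step 2.* We show that for any deterministic $z=O(L^{-2})$,
$$
\mathbb P(\Delta(\tilde Y)>z)\to\alpha. \tag{A.8}
$$
By (C2) and (ii),
$$
|\mathbb E\tilde Y_{ik}|\le C\sqrt{m_B}\,\tau_B^{1-\theta}\le T^{-\gamma},\qquad\operatorname{Var}(Y_{ik}-\tilde Y_{ik})\le C\tau_B^{2-\theta}\le T^{-\gamma}.
$$
Let $(G,\tilde G)$ be centred Gaussian with the covariance of $(Y,\tilde Y)$. Then $\max|G_{ik}-\tilde G_{ik}|=o_p(L^{-2})$. Proposition A.1 with $\varrho=CL^{-4}$ compares $(\tilde Y_{ijk}-\mathbb E\tilde Y_{ijk})$ with $(\tilde G_{ijk})$, with error $O(L^{-1/6})$. Finally, Lemma S.1 gives $\mathbb P(|\Delta(G)|\le CL^{-2})\to0$. Thus (A.8) follows from Step 1.

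*Step 3.* We show that (A.8) also holds for $Y$. The difficulty is that (4.1) does not rule out errors larger than $\tau_B$. We prove that such errors do not occur where the statistics are close to their critical values.

Call $(i,B)$ *marked* if $|\eta_{it}|>\tau_B$ for some $t\in J_B$. We have
$$
\sum_{t\in J_B}\mathbb P(|\eta_{it}|>\tau_B)\le\pi_B:=CL^{4\theta}m_B^{1-\theta/2}\le T^{-\gamma}.
$$
At least $m_B$ days in $J_B$ satisfy $d_t\le CL\sqrt{m_B}$. Hence $m_B^{1-\theta/2}\le CL^\theta\sum_{t\in J_B}d_t^{-\theta}$, and
$$
n\sum_B\pi_B\le CL^{5\theta+1}\Lambda_T\le T^{o(1)}. \tag{A.9}
$$

Fix $\epsilon\in(0,1/5]$. For a large fixed integer $R$, the probability that some $(i,B)$ has $R$ or more errors above $\tau_B$ in modulus is at most $CnT^{1-\gamma R}\to0$. For any fixed $\epsilon'>0$, the probability that $|\eta_{it}|>\epsilon'd_t$ for some $(i,t)$ is at most $C_\theta(\epsilon')^{-\theta}\Lambda_T\to0$. Also $w_{ikt}d_t\le Cc_k$ for $t\in I_k$. Together with Lemma S.3, these facts show that with probability tending to one,
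$$
|Y_{ik}-\tilde Y_{ik}|\le\epsilon c_k\quad\text{and}\quad|\tilde Y_{ik}|\le C_1\sqrt L\qquad\text{for all }i,k, \tag{A.10}
$$
where $C_1$ does not depend on $\epsilon$.

Suppose that (A.10) holds and that exactly one of $\Delta(Y)$ and $\Delta(\tilde Y)$ exceeds $z$. Then there are a pair $(i,j)\in\mathcal S$, suitably ordered, and an index $k\in B$ such that $(i,B)$ is marked and
$$
M_{iB}+M_{jB}>(\sqrt2-2\epsilon)c_k-\sqrt2 .
$$
For large $T$ this forces $c_B\le c_k\le3C_1\sqrt L$. Consequently,
$$
M_{iB}>C_1\epsilon\sqrt L\qquad\text{or}\qquad M_{jB}>\sqrt2c_B-8C_1\epsilon\sqrt L .
$$

For the first alternative, take a union bound over the day $t$ that marks $(i,B)$. Omitting day $t$ changes $M_{iB}$ by $O(L^{-4})$ and makes it independent of $\eta_{it}$. By Lemma S.3 and (A.9), the total probability is at most $T^{o(1)-C_1^2\epsilon^2/2}\to0$.

For the second alternative, use that countries $i$ and $j$ are independent. By Lemma S.3 and the inequality $(a-a')_+^2\ge a^2-2aa'$ for $a,a'\ge0$, the total probability is at most
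$$
T^{-\gamma+34C_1^2\epsilon+o(1)}\;|\mathcal S|\sum_{B:\,c_B\le3C_1\sqrt L}e^{-c_B^2}.
$$
By Lemma S.2, this tends to zero if $\epsilon$ is small enough.

*Step 4.* By (A.9), $n\le T^{\theta/2-1+o(1)}$. Let $\bar X_i$ and $\bar\lambda_i$ denote averages over time. Rosenthal's inequality gives $\mathbb E|\bar X_i-\bar\lambda_i|^\theta\le CT^{-\theta/2}$. Hence $\min_i\bar X_i\ge\lambda_{\min}/2$ with probability tending to one. Applying (A.5) to a single country gives
$$
\mathbb E\Big|\frac1{2T}\sum_{t=2}^T(\nabla X_{it})^2-\sigma^2\bar\lambda_i\Big|\le CT^{-\gamma}.
$$
Averaging over $i$, we conclude that $\hat\sigma^2=\sigma^2+O_p(T^{-\gamma})$. For a true hypothesis,
$$
\hat\psi_{ijk}=\frac\sigma{\hat\sigma}\,Y_{ijk}\Big\{1+\frac{\sigma(Y_{ik}+Y_{jk})}{2(\sum_{t\in I_k}\lambda_{it})^{1/2}}\Big\}^{-1/2}.
$$
By (A.10), $\max|Y_{ik}|=O_p(L)$. So $\hat\psi_{ijk}=Y_{ijk}+o_p(L^{-2})$ uniformly over the true hypotheses. Step 3 with $z=\pm L^{-2}$ now proves (a).

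*Step 5.* For (b) and (c), take $\lambda_i\equiv2$ and $\sigma=1$. For a large constant $A$, let $y_t=\lceil Ad_t\rceil\ge5$. Let $X_{it}=y_t$ with probability $\pi_t=\kappa_Ty_t^{-\theta}$, and call this event a *spike*. Otherwise let $X_{it}\in\{0,2,4\}$, with probabilities chosen so that $\mathbb EX_{it}=2$ and $\mathbb EX_{it}^2=6$. All counts are independent.

The three probabilities are within $C\pi_ty_t^2$ of $(1/4,1/2,1/4)$. They are therefore admissible whenever $\kappa_T\le\kappa_0$, a small absolute constant. Condition (C2) holds with a constant that does not depend on $A$. The expected number of spikes, $\mu=n\sum_t\pi_t$, can be given any value up to $\kappa_0(2A)^{-\theta}\Lambda_T$.

By Hoeffding's inequality for $\min(X_{it},4)$, we have $\min_i\bar X_i\ge1$ with probability tending to one. On this event, $\hat\sigma^2\le(nT)^{-1}\sum_{i,t}X_{it}^2=6+o_p(1)$. Hence $\mathbb P(\hat\sigma\le3)\to1$.

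Fix $\bar\mu\ge1$ and $\epsilon>0$, and let $\mu\le\bar\mu$. Order the pairs $(i,t)$ and condition on the first spike being at $(i,t)$. Choose $k$ attaining $d_t$ and a country $j$ that is compared with $i$. The other counts remain independent, with bounded second moments and means $2+O(\pi_sy_s)$ on day $s$. By Hölder's inequality,
$$
\sum_{s\in I_k}\pi_sy_s\le\sum_{s\in I_k}\pi_s^{1-1/\theta}\le\bar\mu\,m_k^{1/\theta}.
$$
So there is a constant $C_2=C_2(\bar\mu,\epsilon)$, not depending on $A$, such that with conditional probability at least $1-\epsilon$,
$$
\hat\sigma\hat\psi_{ijk}\ge\frac{y_t-C_2\sqrt{m_k}}{\sqrt{y_t+C_2m_k}} .
$$
Since $y_t\ge A(c_k\sqrt{m_k}+c_k^2)$ and $c_k\ge c_0$, the right-hand side exceeds $3c_k$ once $A=A(\bar\mu,\epsilon)$ is large. Therefore
$$
\mathbb P(\text{a rejection and a spike})\ge(1-\epsilon)\mathbb P(\text{a spike})-o(1),\qquad\mathbb P(\text{a spike})\ge1-e^{-\mu}. \tag{A.11}
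$$
If $\Lambda_T\to\infty$, we may eventually take $\mu=\bar\mu$. Letting $\bar\mu\to\infty$ and $\epsilon\to0$ slowly enough proves (c).

*Step 6.* For (b), take $\bar\mu=1$ and $\epsilon=(1-\alpha)/2$. Along a subsequence, $\mu$ can be held at a positive constant.

Condition on the absence of spikes. The counts are then independent, bounded and identically distributed across countries. By (ii), their means and variances are $2+O(T^{-\gamma})$. Hoeffding's inequality gives $\hat\sigma=1+O_p(T^{-\gamma})$ and, uniformly in $(i,j,k)$,
$$
\hat\psi_{ijk}=\frac1{2\sqrt{m_k}}\sum_{t\in I_k}(X_{it}-X_{jt})+o_p(L^{-2}).
$$
These sums are centred. Their Gaussian version, with $X_{it}$ replaced by $\operatorname{sd}(X_{it})Z_{it}$, is uniformly within $o_p(L^{-2})$ of $\phi_{ijk}$. By Proposition A.1, Lemma S.1 and (A.7), the conditional probability of a rejection tends to $\alpha$. Combining this with (A.11) gives
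$$
\mathrm{FWER}(\alpha)\ge\alpha+\tfrac12(1-\alpha)(1-e^{-\mu})-o(1)
$$
along the subsequence. ∎

### Proof of Corollary A.1

Let $m=Th_{\min}$, and let $a_*,b_*,c_*$ be the constants of the shortest intervals. Then $b_*\asymp\sqrt L$. Since $q\le Ca_*\sqrt L$, we have $c_*\le C\sqrt L$. A positive fraction of the days thus has $d_t\le C(\sqrt{mL}+L)$.

There are at least $1/(Ch_{\min})$ disjoint shortest intervals. By (A.7) and independence, $c_*\ge(1-o(1))b_*$, that is, $q/a_*\ge-o(\sqrt L)$. If $m_k\le mL$, then $a_k\sim a_*$ and $b_k\sim b_*$, so $c_k\ge\sqrt L/C$. If $m_k>mL$, we use $c_k\ge c_0$. In both cases $c_k\sqrt{m_k}\ge\sqrt{mL}/C$. Hence
$$
C^{-1}nT(mL+L^2)^{-\theta/2}\le\Lambda_T\le CnT(mL)^{-\theta/2}.
$$
If $nT=o((mL)^{\theta/2})$, then (ii) holds and $\Lambda_T\to0$, so Theorem A.3(a) applies. Otherwise there is a subsequence on which either $m\ge T^{1/\theta}$ and $\Lambda_T$ is bounded away from zero, or $m<T^{1/\theta}$ and $\Lambda_T\to\infty$. Part (b) or (c) then applies. ∎

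## S Supplementary Material

### S.1 Technical details

Let $\varphi$ and $Q$ denote the standard normal density and upper tail. The first lemma is a known type of bound. Its proof follows Chernozhukov et al. (2015); see Lemma C.10 of Cattaneo et al. (2026) for a more general result. We apply it to absolute values by including both $V_a$ and $-V_a$.

**Lemma S.1.** *Let $(V_a)$ be a finite centred Gaussian vector with unit variances, and let $u_a\in\mathbb R$. Then $\max_a(V_a-u_a)$ has a density bounded by $\mathbb E\max_a|V_a|$.*

**Proof.** Among identical coordinates, keep one with the smallest $u_a$. The maximizer $a^*$ is then almost surely unique. The function
$$
p_a(z)=\mathbb P(V_{a'}-u_{a'}\le z\text{ for all }a'\mid V_a=u_a+z)
$$
is nondecreasing, because all correlations are at most 1. Since $\varphi(z)\le\int_z^\infty|w|\varphi(w)dw$, the density at $z$ satisfies
$$
\sum_a\varphi(u_a+z)p_a(z)\le\sum_a\int_z^\infty|u_a+w|\,\varphi(u_a+w)\,p_a(w)\,dw\le\mathbb E|V_{a^*}|. \qquad∎
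$$

**Lemma S.2.** *For any $\mathcal S$ and any fixed $C'$, we have $|\mathcal S|\sum_{B:\,c_B\le C'\sqrt L}e^{-c_B^2}\le T^{o(1)}$.*

**Proof.** Let $\mathcal K$ index a family of disjoint intervals, so that the $\phi_{ik}$ with $k\in\mathcal K$ are independent standard normal variables. Split the countries into two groups such that at least half of the pairs in $\mathcal S$ have one member in each. Such a split exists, since a random one achieves this on average.

Let $j$ range over the countries of the first group that have $n_j\ge1$ partners in the second. Define $z_j$ by $(1-Q(z_j))^{n_j}=(1-\alpha)/2$. Then $z_j\ge-C$ and $n_jQ(z_j)\le C$, with constants depending only on $\alpha$.

Let $\mathcal A$ be the event that $\phi_{jk}>\sqrt2c_k-z_j$ for some $j$ and some $k\in\mathcal K$. Condition on the first group and, on $\mathcal A$, select such a pair $(j,k)$. With conditional probability $(1+\alpha)/2$, some partner $i$ of $j$ in the second group has $\phi_{ik}<-z_j$, and then $\Delta(\phi)>0$. By (A.7), $\mathbb P(\mathcal A)\le2\alpha/(1+\alpha)<1$. Independence now yields
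$$
\sum_j\sum_{k\in\mathcal K}Q(\sqrt2c_k-z_j)\le C,\qquad\sqrt2c_k-z_j\ge-C .
$$
Since $\log Q$ is concave, $Q(a+a'+C)\le2Q(a)Q(a')$ for $a,a'\ge-C$. Hence $n_jQ(\sqrt2c_k+C)\le CQ(\sqrt2c_k-z_j)$. Summing over $j$ and $k$ gives
$$
|\mathcal S|\sum_{k\in\mathcal K}Q(\sqrt2c_k+C)\le C .
$$
Choose in each block an interval that attains $c_B$. Sorting by $l$ and by $v$ modulo 3 splits these intervals into $O(L)$ families of disjoint intervals. Finally, $e^{-c^2}\le T^{o(1)}Q(\sqrt2c+C)$ uniformly for $0\le c\le C'\sqrt L$. ∎

**Lemma S.3.** *Under (C1), (C2) and (ii), for any fixed $C'$, we have $\mathbb P(M_{iB}>z)\le T^{o(1)}e^{-z^2/2}$ uniformly in $i$, $B$ and $0\le z\le C'\sqrt L$.*

**Proof.** For an interval $J\subseteq J_B$, let $S(J)=\sum_{t\in J}\sqrt{\lambda_{it}}\,\eta_{it}\mathbf 1(|\eta_{it}|\le\tau_B)$. Cut $J_B$ into $O(L^2)$ pieces of at most $m_B/L^2$ days. Each $I_k$ with $k\in B$ consists of a union $I'$ of consecutive pieces, with $|I'|\ge m_B/2$, and at most two remainders of at most $m_B/L^2$ days.

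For a remainder $J$, the variable $S(J)/\sqrt{\lambda_{\min}m_B}$ has mean $o(1)$, variance $O(L^{-2})$ and summands $O(L^{-4})$. By Bernstein's inequality, all such variables are at most 1 in modulus, except with probability $2T^2e^{-L^2/C}$.

There are $O(L^4)$ possible sets $I'$. For each, $S(I')/(\sum_{t\in I'}\lambda_{it})^{1/2}$ has mean $o(1)$, variance at most 1 and summands $O(L^{-4})$. A second application of Bernstein's inequality gives
$$
\mathbb P(M_{iB}>z)\le CL^4\exp\Big(-\frac{(z-3)_+^2}{2+CzL^{-4}}\Big)+2T^2e^{-L^2/C},
$$
which implies the claim. ∎
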